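# Sample size for mixtures over ordered means, with application to gamma ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gamma ranking clusters genes by fitting a mixture with one component for each pattern of equalities and inequalities among $p$ latent means. We ask how many genes are needed to estimate the mixing proportions. There are only $e^{O(p\log p)}$ patterns, yet the logarithm of the minimax sample size has order $p^{3/2}$. For the catalog of strict orderings it is asymptotic to $\kappa p^{3/2}$, where $\kappa=(2\pi/3)\sqrt{2\alpha_0}$ and $\alpha_0$ is the prior shape. If tied patterns may also occur, the constant for estimating the same proportions becomes $\sqrt2\,\kappa$, and the constant for estimating all proportions is at most $2\kappa$. These constants do not depend on the noise level, or on any fixed amount of replication. The lower bounds come from the parity of the latent ordering. The upper bounds come from explicit unbiased estimators.

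*Key words and phrases:* Gamma ranking, mixture model, minimax sample size, rank probability, rational approximation.

## 1. Introduction

When expression is measured in several cellular states, a gene may be described by the way its expected values are ordered across those states. Newton and Chung (2010) built a clustering method, gamma ranking, on this description. It extends the empirical Bayes mixture of Kendziorski et al. (2003), and its components involve the probabilities that independent gamma variables fall in a given order [Henery (1983), Stern (1990)]. The fitted mixing proportions summarize the experiment and enter every cluster assignment.

Newton and Chung proved that the components are linearly independent in balanced designs with two or three groups, and deduced that the log likelihood is strictly concave when there are enough genes. For any fixed number $p$ of groups, linear independence also follows from uniqueness of Laplace transforms, since different patterns have mutually singular latent distributions. Neither argument says how nearly dependent the components are. If the latent means were observed, the number of genes needed to estimate the proportions would be of the order of the catalog size. One might expect measurement error to do no worse than raise this number to a power.

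The closest sample-size results concern noisy observations of rankings. Identifiability of Mallows mixtures follows from a determinant of Zagier (1992), and quantitative results are available for mixtures with few components [Liu and Moitra (2018), De, O'Donnell and Servedio (2018), Mao and Wu (2022)]. In gamma ranking the whole catalog may be occupied, and the noise acts on latent values. We know of no earlier determination of the sample size in this setting.

Here it is shown that the required number of genes exceeds every power of the catalog size, and sharp constants are found for the proportions of strict orderings (Section 2). The obstruction is that even and odd orderings generate almost the same data (Section 3). Unbiased estimators show that, to leading order in the exponent, no contrast among strict orderings is harder (Section 4). Consequences follow for the curvature of the likelihood and for replication (Section 5). The longer proofs are in the appendices.

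## 2. The mixture and its sample size

There are $p\ge4$ groups, and group $i$ has $m_i$ replicates, where $1\le m_i\le m$. A *structure* is an ordered partition $\eta=(B_1,\dots,B_K)$ of $\{1,\dots,p\}$. Let $\mathcal H$ be the catalog of all structures, so that $|\mathcal H|\le p^p$. Let $\mathcal S$ consist of the $p!$ *strict* structures, those with $K=p$.

Write $b=\alpha_0>0$ for the prior shape and $g(x)=x^{b-1}e^{-x}/\Gamma(b)$. Under $\eta$, latent values $u_1,\dots,u_K$ have density
$$K!\prod_{k=1}^K g(u_k),\qquad 0<u_1<\dots<u_K,$$
and group $i\in B_k$ receives the rate $\psi_i=u_k$. Denote the law of $\psi=(\psi_1,\dots,\psi_p)$ by $\nu_\eta$. Given $\psi$, measurements are independent, and those in group $i$ are gamma with shape $\alpha>0$ and rate $\psi_i$. This is the model of Newton and Chung after a change of units, with blocks listed by increasing rate. The shapes are known and need not be integers.

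Let $f_\eta$ be the density of one gene's data under $\eta$. Genes are independent draws from $f_w=\sum_\eta w_\eta f_\eta$. For $\mathcal A\subseteq\mathcal C\subseteq\mathcal H$, let $G_\varepsilon(\mathcal A\mid\mathcal C)$ be the least number of genes for which some estimator satisfies
$$P_w\Big(\sum_{\eta\in\mathcal A}|\hat w_\eta-w_\eta|\le\varepsilon\Big)\ge\frac23$$
for every probability vector $w$ supported on $\mathcal C$. Throughout, unspecified constants, including those in $O(\cdot)$, depend only on $\alpha$ and $b$.

**Theorem 1.** *Let $\kappa=(2\pi/3)\sqrt{2b}$. For $m\le p$ and $0<\varepsilon\le1/4$, the following hold up to additive errors $O(mp\log p)$:*

(i) $\log[\varepsilon^2G_\varepsilon(\mathcal S\mid\mathcal S)]=\kappa p^{3/2}$;

(ii) $\log[\varepsilon^2G_\varepsilon(\mathcal S\mid\mathcal H)]=\sqrt2\,\kappa p^{3/2}$;

(iii) $\sqrt2\,\kappa p^{3/2}\le\log[\varepsilon^2G_\varepsilon(\mathcal H\mid\mathcal H)]\le2\kappa p^{3/2}$.

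Parts (i) and (ii) concern the same parameters. Admitting tied structures multiplies the catalog size by only $e^{O(p)}$, but it raises the sample size, at fixed accuracy, to the power $\sqrt2+o(1)$.

It is convenient to put
$$Q(\beta)=\frac{2\pi}{3}\sqrt\beta\,p^{3/2}.$$
The three exponents in Theorem 1 are then $2Q(b/2)$, $2Q(b)$ and $2Q(2b)$.

## 3. Parity of the latent ordering

For a strict structure, let $\operatorname{sgn}\eta$ be the sign of $\prod_{i<j}(\psi_j-\psi_i)$ under $\nu_\eta$. Define
$$f_0=\frac1{p!}\sum_{\eta\in\mathcal S}f_\eta,\qquad \bar f=\frac1{|\mathcal H|}\sum_{\eta\in\mathcal H}f_\eta,\qquad D=\frac1{p!}\sum_{\eta\in\mathcal S}(\operatorname{sgn}\eta)f_\eta .$$

**Theorem 2.** *If $m\le p$, then*
$$\int \frac{D^2}{f_0}\le e^{-2Q(b/2)+O(mp\log p)},\qquad \int\frac{D^2}{\bar f}\le e^{-2Q(b)+O(mp\log p)}.\tag{1}$$
*There is also a constant $c>0$ such that, for $\sqrt p\le m\le p^2$,*
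$$\int D^2/f_0\le\exp\{-c\,p^{5/3}m^{-1/3}+O(p\log p)\}.\tag{2}$$

The proof is in Appendix A. Informally, the posterior mean of the sign shrinks by a constant factor for each pair of groups whose log measurements are close. If the log measurements are spread over a length $L$, there are about $p^2/L$ such pairs, while the log probability of such a spread is about $-pL$. The two costs balance at $L\asymp\sqrt p$. A tied structure produces widely spread data far more easily, because it needs only a few extreme latent values. Tied components therefore mask the genes that are most informative about parity.

The lower bounds in Theorem 1 follow by comparing two mixtures. For (i), take $f_0\pm2\varepsilon D$. For (ii) and (iii), take $(f_0+\bar f)/2\pm2\varepsilon D$. In each pair the weights on $\mathcal S$ are at $\ell^1$ distance $4\varepsilon$. A successful estimator thus forces the laws of $G$ genes to be at total variation distance at least $1/3$. That distance is at most $(Gd^2)^{1/2}$, where $d^2$ is the squared Hellinger distance for one gene. For the two pairs, $d^2$ is at most $16\varepsilon^2\int D^2/f_0$ and $16\varepsilon^2\int D^2/\bar f$, respectively, so (1) applies.

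## 4. Unbiased estimation

An upper bound has to control every direction in the parameter space. We do this by constructing functions $h_\eta$ of one gene's data such that
$$\int h_\eta f_{\eta'}=1[\eta'=\eta],\qquad \eta\in\mathcal A,\ \eta'\in\mathcal C.\tag{3}$$

**Theorem 3.** *In each of the following cases, (3) has a solution that uses only one measurement per group and obeys the stated bound:*

(i) $\mathcal A=\mathcal C=\mathcal S$, *with* $\int h_\eta^2f_0\le e^{2Q(b/2)+O(p\log p)}$;

(ii) $\mathcal A=\mathcal S$ *and* $\mathcal C=\mathcal H$, *with* $\sup|h_\eta|\le e^{Q(b)+O(p\log p)}$;

(iii) $\mathcal A=\mathcal C=\mathcal H$, *with* $\sup|h_\eta|\le e^{Q(2b)+O(p\log p)}$.

The conditional mean of a bounded statistic is analytic in $\psi$, so it cannot be the indicator of an ordering. It can, however, have the right integral over each ordering. For instance, $\frac12(3u_2-u_1)e^{-u_1-u_2}$ integrates to one over $0<u_1<u_2$ and to zero over $0<u_2<u_1$. Appendix B produces such functions in every dimension, with control of their size. Appendix C removes the contributions of structures with the wrong number of blocks and then inverts a Laplace transform.

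To finish the proof of Theorem 1, let $\hat w_\eta$ be the average of $h_\eta$ over $G$ genes. Its expected $\ell^1$ error on $\mathcal A$ is at most $p^p(v/G)^{1/2}$, where $v=\max_\eta\int h_\eta^2f_w$. Theorem 3 bounds $v$, using $f_w\le p!f_0$ in case (i). Markov's inequality gives the three upper bounds.

## 5. Likelihood and design considerations

### 5.1. Curvature

The expected curvature of the log likelihood is the Fisher information. At the equal-weight mixture $f_{\mathcal C}$ over a catalog $\mathcal C$, its least eigenvalue is
$$\lambda(\mathcal C)=\min\Big\{\int\Big(\sum_{\eta\in\mathcal C}c_\eta f_\eta\Big)^2\Big/f_{\mathcal C}\ :\ \sum c_\eta=0,\ \sum c_\eta^2=1\Big\}.$$

**Theorem 4.** *For $m\le p$, up to additive errors $O(mp\log p)$,*
$$-\log\lambda(\mathcal S)=\kappa p^{3/2},\qquad \sqrt2\,\kappa p^{3/2}\le-\log\lambda(\mathcal H)\le2\kappa p^{3/2}.$$

For one direction, take $c_\eta=\operatorname{sgn}\eta/\sqrt{p!}$ on $\mathcal S$, and zero elsewhere, and use (1). For the other, (3) and the Cauchy–Schwarz inequality give $c_\eta^2\le\lambda(\mathcal C)\int h_\eta^2f_{\mathcal C}$ at a minimizer. Sum over $\eta$ and apply Theorem 3.

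### 5.2. Replication

Replicates leave the constants in Theorem 1 unchanged as long as $m=o(\sqrt p/\log p)$. Much more replication is needed before the sample size can be polynomial in the catalog size. By (2) and the two-point argument of Section 3, estimation to accuracy $1/4$ from $e^{O(p\log p)}$ genes requires $m$ to be at least of order $p^2/(\log p)^3$, even when ties are excluded.

## 6. Concluding remarks

The results are asymptotic and concern the least favorable proportions. The remainders are too large to give numerical guidance for the three to eight groups in the examples of Newton and Chung. Nor do the results rule out accurate estimation when only a few structures are populated. They show that, with many groups, some restriction of this kind is needed in addition to strict concavity.

One constant remains undetermined. When the proportions of tied structures are also to be estimated, Theorem 1(iii) gives the order of the exponent but leaves a gap of a factor $\sqrt2$. We also have no upper bound on the sample size that matches (2).

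## Appendix A: Proof of Theorem 2

Adding replicates can only increase the integrals in the theorem. We may therefore suppose that every group has $\max(m,\lceil1/\alpha\rceil)$ replicates. The group sums $S_i$ are then sufficient, and they have a common conditional shape $a\ge1$ with $a=O(m)$.

Work with $y_i=\log(1+S_i)$, and put $q(y)=(1-e^{-y})^{a-1}\le1$. Given $\psi_i$, the density of $y_i$ is
$$q(y_i)(\psi_ie^{y_i})^a\exp\{-\psi_i(e^{y_i}-1)\}/\Gamma(a).\tag{4}$$
Under $f_0$ the $\psi_i$ are independent with density $g$. Hence
$$f_0(y)=\prod_i\frac{q(y_i)e^{-by_i}}{\mathrm B(a,b)},\qquad D=f_0R,\qquad R(y)=\mathbb E\operatorname{sgn}\prod_{i<j}(Z_j-Z_i),$$
where the $Z_i$ are independent gamma variables with shape $a+b$ and rates $e^{y_i}$. Note that $1/\mathrm B(a,b)=O(a^b)$.

Define
$$V(x)=-\log\tanh\frac{|x|}2=2\sum_{n\ge1\text{ odd}}\frac{e^{-n|x|}}n,\qquad\text{so that}\quad\int_{\mathbb R}V=\frac{\pi^2}2.$$

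**Lemma 1.** *For $0<\sigma<1$ and real $y$,*
$$|R(y)|\le[\cos(\pi\sigma/2)]^{-(a+b)p}\exp\Big\{-\sum_{i<j}V\Big(\frac{y_i-y_j}\sigma\Big)\Big\}.$$

*Proof.* The gamma density with shape $a+b$ and complex rate $\lambda$, where $\operatorname{Re}\lambda>0$, has $L^1$ norm $(|\lambda|/\operatorname{Re}\lambda)^{a+b}$. So $R$ extends holomorphically to the product of the strips $|\operatorname{Im}\zeta_i|<\pi\sigma/2$. There it is antisymmetric and bounded by the first factor on the right.

We may assume the $y_i$ are distinct. Let $M_k$ be the supremum of $|R(y_1,\dots,y_k,\zeta_{k+1},\dots,\zeta_p)|$ over the strips. With its first $k-1$ arguments fixed at $y_1,\dots,y_{k-1}$, the function $R$ vanishes when $\zeta_k$ equals any of them. The map $\zeta\mapsto\tanh[(\zeta-y_i)/(2\sigma)]$ takes the strip conformally onto the unit disc and $y_i$ to zero. Repeated use of Schwarz's lemma gives
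$$M_k\le M_{k-1}\prod_{i<k}\tanh\frac{|y_k-y_i|}{2\sigma}.$$
Iterate over $k$. ∎

The next lemma uses the positive-definiteness argument that goes back to Onsager (1939). Energies of order $p^{3/2}$ for interactions of this type are familiar from matrix models [Mariño and Putrov (2012)].

**Lemma 2.** *Let $0<\beta\le b$ and $L=\pi\sqrt{p/\beta}$. Uniformly in $\beta$ and in $y\in[0,\infty)^p$,*
$$\beta\sum_i\min(y_i,L)+\sum_{i<j}V(y_i-y_j)\ge Q(\beta)-O(p\log p).$$

*Proof.* Let $U$ be the part of the series for $V$ with $n\le p$. Then $U$ is positive definite, $0\le U\le V$, $U(0)=O(\log p)$, and $\int_{|x|\le\log p}U=\pi^2/2-O(1/p)$. Put
$$\varrho(x)=\frac{2\beta}{\pi^2}(L-x)\,1[-\log p\le x\le L].$$
For $y\ge0$ and $|x|\le\log p$ we have $\varrho(y-x)\ge2\beta(L-y+x)/\pi^2$. Since $U$ is even and $U*\varrho\ge0$, it follows that
$$(U*\varrho)(y)\ge\beta[L-\min(y,L)]-O(1).$$
Positive definiteness, applied to the signed measure $\sum_i\delta_{y_i}-\varrho(x)\,dx$, gives
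$$\sum_{i<j}U(y_i-y_j)\ge\sum_i(U*\varrho)(y_i)-\frac12\int\varrho\,(U*\varrho)-\frac p2U(0).$$
By Young's inequality,
$$\frac12\int\varrho\,(U*\varrho)\le\frac{\pi^2}4\int\varrho^2=\frac{\beta^2(L+\log p)^3}{3\pi^2}=\frac{\beta Lp}3+O(p\log p).$$
The lemma follows because $\frac23\beta Lp=Q(\beta)$. ∎

Apply Lemma 2 to $y/\sigma$, with $\sigma\beta$ in place of $\beta$, and combine it with Lemma 1. Still writing $L=\pi\sqrt{p/\beta}$, we obtain
$$\log|R(y)|\le-(a+b)p\log\cos\frac{\pi\sigma}2-\sqrt\sigma\,Q(\beta)+\beta\sum_i\min(y_i,L)+O(p\log p).\tag{5}$$

*The mixture $f_0$.* Take $\beta=b/2$. Since $\int_0^\infty e^{-by+b\min(y,L)}dy=L+1/b$, for $m\le p^2$ we get
$$\log\int f_0R^2\le-2(a+b)p\log\cos\frac{\pi\sigma}2-2\sqrt\sigma\,Q(b/2)+O(p\log p).$$
The choice $\sigma=1-1/p$ has $\cos(\pi\sigma/2)\ge1/p$ and gives the first bound in (1). For (2), choose $\sigma=c_0p^{1/3}m^{-2/3}$ with $c_0\le1/2$. The first term is then $O(c_0^2p^{5/3}m^{-1/3})$, and the second is a negative constant times $\sqrt{c_0}\,p^{5/3}m^{-1/3}$. A sufficiently small $c_0$ proves (2).

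*The mixture $\bar f$.* Fix $y$, and let $J$ be the set of values taken by $\lfloor y_i\rfloor$. Let $\eta$ have the blocks $\{i:\lfloor y_i\rfloor=n\}$, $n\in J$, listed by decreasing $n$. In the integral defining $f_\eta(y)$, restrict the latent value of block $n$ to $(e^{-n-1},e^{-n})$. This interval has $g$-mass at least a constant times $e^{-bn}$, and on it (4) is at least $q(y_i)e^{-a-e}/\Gamma(a)$. Thus, for $m\le p$,
$$\bar f(y)\ge p^{-p}f_\eta(y)\ge e^{-O(mp\log p)}\exp\Big\{-b\sum_{n\in J}n\Big\}\prod_iq(y_i).$$
Now use (5) with $\beta=b$ and $\sigma=1-1/p$. The elements of $J$ are distinct integers, so $\sum_{n\in J}n\le O(L^2)+\sum_{i:y_i>2L}y_i$. Consequently
$$\frac{(f_0R)^2}{\bar f}\le e^{-2Q(b)+O(mp\log p)}\prod_ie^{-b\max(y_i-2L,\,0)}.$$
The product integrates to $(2L+1/b)^p$, which proves the second bound in (1). ∎

## Appendix B: Functions dual to the orderings

Consider affine forms $\ell$ on $\mathbb R^K$ of two kinds. The *wall forms* are $u_k$ and $u_k-u_j$ for $j<k$. The *pole forms* are finitely many forms $u_k+c$ with $c>0$. Let
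$$\Phi(u)=\mathrm{const}\cdot e^{-\theta\cdot u}\prod_\ell\ell(u)^{e_\ell},\qquad\theta\in(0,\infty)^K,\tag{6}$$
with a nonzero constant and integer exponents. The exponents are positive for all wall forms and negative for all pole forms.

Regard $u_k-u_j$ as an edge joining $j$ and $k$, and regard $u_k$ and $u_k+c$ as edges joining $0$ and $k$. A set $T$ of $K$ forms has independent gradients exactly when it is a spanning tree on $\{0,\dots,K\}$. The gradients then have determinant $\pm1$. Write $\ell_T=\prod_{\ell\in T}\ell$. A *chamber* is a set $\{0<u_{\sigma(1)}<\dots<u_{\sigma(K)}\}$, where $\sigma$ is a permutation.

**Lemma 3.** *Let $0<t_1<\dots<t_K$. There are constants $c_T$, indexed by spanning trees, with*
$$|c_T|\le\frac{t_1\cdots t_K}{|\Phi(t)|}\prod_{\ell\in T}\frac{|e_\ell|}{\ell(t)},\tag{7}$$
*such that $W=\sum_Tc_T\Phi/\ell_T$ integrates to one over the chamber containing $t$ and to zero over every other chamber.*

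The identity behind this lemma is of the type known as a twisted period relation [Cho and Matsumoto (1995)], and the sum over trees is the bilinear form of Schechtman and Varchenko (1991). Determinants of the associated matrices of chamber integrals were evaluated by Markov, Tarasov and Varchenko (1998). What we need is the bound (7) on the inverse, so we give a direct proof.

*Proof.* Let $\oint$ denote $(2\pi\mathrm i)^{-K}$ times integration over the torus $|z_k|=t_k$. No wall form vanishes on this torus. Define
$$c_T=\Big(\prod_{\ell\in T}e_\ell\Big)\oint\frac{dz}{\Phi(z)\ell_T(z)}.$$
In the integrand, wall forms have negative exponents and satisfy $|\ell(z)|\ge\ell(t)$. Pole forms have nonnegative exponents and satisfy $|\ell(z)|\le\ell(t)$. Also $|e^{\theta\cdot z}|\le e^{\theta\cdot t}$. This proves (7). A small change of the radii does not change $c_T$, so from now on we assume that no pole form vanishes on the torus either.

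Let $v_\ell$ be the gradient of $\ell$, and put
$$A=\frac{\Phi(u)}{\Phi(z)},\qquad M=\sum_\ell e_\ell\frac{v_\ell v_\ell^{\mathsf T}}{\ell(u)\ell(z)}.$$
By the Cauchy–Binet formula, $W(u)=\oint A\det M\,dz$. Fix a chamber $\Delta$, with permutation $\sigma$, and consider
$$I=\int_\Delta\oint A\det M\,dz\,du.$$

We let the exponents vary, requiring only that they be at least $1$ for the $K$ walls bounding $\Delta$, nonnegative for the other wall forms, and nonpositive for the pole forms. Every minor of $M$ has degree at most one in each coefficient $e_\ell/[\ell(u)\ell(z)]$. Hence $A\det M$ and $A\operatorname{adj}M$ are smooth in $u$ on the closed orthant and decay exponentially. We claim that $I$ does not depend on the exponents.

Write $\nabla=\nabla_u+\nabla_z$. Differentiation shows that $\nabla A=AM(z-u)$ and that $\nabla_kM_{ij}$ is symmetric in $i,j,k$. So for fixed $z-u$ the matrix $M$ is locally a Jacobian, and Piola's identity says that the columns of the symmetric matrix $\operatorname{adj}M$ have zero $\nabla$-divergence. For any form $\ell$, the field $X=A(\operatorname{adj}M)v_\ell/\ell(z)$ therefore satisfies
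$$\begin{aligned}\nabla\cdot X&=A\det M\,\frac{\ell(z)-\ell(u)}{\ell(z)}-A\,\frac{v_\ell^{\mathsf T}(\operatorname{adj}M)v_\ell}{\ell(z)^2}\\&=A\det M-A\,\frac{\ell(u)}{\ell(z)}\det\Big(M+\frac{v_\ell v_\ell^{\mathsf T}}{\ell(u)\ell(z)}\Big).\end{aligned}$$
This is the integrand of $I$ minus the integrand obtained by raising $e_\ell$ by one.

The $z$-derivatives in $\nabla\cdot X$ integrate to zero over the torus. The $u$-derivatives give fluxes through the walls of $\Delta$. For such a wall $\ell_0$, the row vector $v_{\ell_0}^{\mathsf T}\operatorname{adj}M$ is unchanged when a multiple of $v_{\ell_0}v_{\ell_0}^{\mathsf T}$ is removed from $M$. It therefore has no pole along $\ell_0(u)=0$, whereas $A$ vanishes there. The fluxes are zero, and the claim follows.

We may thus give exponent one to the walls of $\Delta$ and exponent zero to all other forms. Then
$$A\det M=e^{\theta\cdot(z-u)}\prod_{k=1}^K\big(z_{\sigma(k)}-z_{\sigma(k-1)}\big)^{-2},\qquad z_{\sigma(0)}=0.$$
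With $\Theta_k=\sum_{j\ge k}\theta_{\sigma(j)}$, the $u$-integral equals $\prod_k\Theta_k^{-1}$. Integrate over $z_{\sigma(K)},\dots,z_{\sigma(1)}$ in that order. The residue at step $k$ contributes the factor $\Theta_k$ if $t_{\sigma(k-1)}<t_{\sigma(k)}$, where $t_{\sigma(0)}=0$. Otherwise the integral vanishes. Hence $I=1[t\in\Delta]$. ∎

## Appendix C: Construction of the estimators and proof of Theorem 3

Fix the target $\eta=(B_1,\dots,B_K)$. In cases (i), (ii) and (iii), respectively, take
$$(\gamma,\beta)=\Big(1,\frac b2\big(1+\tfrac1p\big)\Big),\qquad(1,b),\qquad(2,b),$$
and put $\tau=b-\beta$. Thus $K=p$ whenever $\gamma=1$, and $\tau=0$ except in case (i). We write $x\lesssim x'$ for $x\le e^{O(p\log p)}x'$.

*Step 1: Domains.* Let $\delta=p^{-3}$ and $\rho(x)=\min(|x|,1)$. Define slight enlargements of the right half-plane by
$$\Omega_j=\{x\in\mathbb C:\operatorname{Re}x>-3(p+1-j)\delta\rho(x)\},\qquad0\le j\le p.$$
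They avoid $(-\infty,0]$, so principal powers are holomorphic on them. Since $\rho$ is 1-Lipschitz, the disc of radius $\delta\rho(x)$ about any $x\in\Omega_{j+1}$ lies in $\Omega_j$.

On $\Omega_0$ we have $\operatorname{Re}x>-\rho(x)/p$. Expanding $|x\pm c|^2$ gives, for $c>0$,
$$|x+c|\ge\tfrac12\max(|x|,c),\qquad\Big|\frac{x-c}{x+c}\Big|\le1+\frac2p.\tag{8}$$
The function $\omega(x)=e^{-x}/(1+x)$ satisfies, on $\Omega_0$,
$$|\omega|\le1+O(1/p),\qquad\omega'/\omega=O(1),\qquad\frac{|x|\,e^{\max(\operatorname{Re}x,0)}}{\rho(x)}=O\Big(\frac1{|\omega(x)|}\Big).\tag{9}$$

*Step 2: Nodes.* We use the spacing familiar from root-exponential rational approximation [Newman (1964), Ganelius (1976)]. Put
$$d=\frac\pi2\sqrt{\gamma/\beta},\qquad y_k=2d(\sqrt K-\sqrt k),\qquad t_k=e^{-y_k}/p.$$
For $j<k$ we have $y_j-y_k\ge d(k-j)/\sqrt k$. In particular $t_1<\dots<t_K=1/p$, and $t_k/(t_k-t_j)=O(p)$. Define
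$$\mathcal E=\beta\sum_ky_k+\gamma\sum_{j<k}V(y_j-y_k)+\sum_k(|B_k|-1)\sum_{j\ne k}V\Big(\frac{y_j-y_k}2\Big).$$

Monotonicity of $V$ gives $\sum_{n\ge1}V(nx)\le\pi^2/(4x)$ for $x>0$. Using also $\sum_{k\le K}\sqrt k=\frac23K^{3/2}+O(\sqrt K)$, each of the first two terms of $\mathcal E$ is at most $\frac\pi3\sqrt{\gamma\beta}\,K^{3/2}+O(\sqrt p)$. The third term vanishes when $\gamma=1$. When $\gamma=2$, it is at most
$$(p-K)\pi^2\sqrt K/d=\pi\sqrt{\gamma\beta}\,(p-K)\sqrt K.$$
Since $\frac23K^{3/2}+(p-K)\sqrt K\le\frac23p^{3/2}$,
$$\mathcal E\le Q(\gamma\beta)+O(\sqrt p).\tag{10}$$

*Step 3: A product function.* Let
$$P(u)=\frac{\prod_{j<k}(u_k-u_j)(t_j+t_k)}{\prod_{j,k}(u_j+t_k)},\qquad\phi_k(x)=\frac1{x+t_k}\prod_{j<k}\frac{x-t_j}{x+t_j}.$$
The $\phi_k$ are the classical Takenaka–Malmquist functions, up to normalization. Each $\phi_k$ is a linear combination of $1/(x+t_j)$ for $j\le k$, with last coefficient $\prod_{j<k}(t_k+t_j)/(t_k-t_j)$. Cauchy's determinant formula then gives $P(u)=\pm\det[\phi_k(u_j)]$.

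By (8), $|\phi_k(x)|\le2e^2|x|^{-\vartheta}t_k^{\vartheta-1}$ on $\Omega_0$ for every $\vartheta\in[0,1]$. Also $|P(t)|=\prod_k(2t_k)^{-1}\prod_{j<k}e^{-V(y_j-y_k)}$. Expanding the determinant yields
$$\Big|\frac{P(u)}{P(t)}\Big|\lesssim\prod_{j<k}e^{V(y_j-y_k)}\prod_k\Big(\frac{t_k}{|u_k|}\Big)^\vartheta,\qquad u\in\Omega_0^K.\tag{11}$$

For $j\ne k$, with $c=\sqrt{t_jt_k}$, put
$$L_{jk}(x,x')=\frac12\Big(\frac{x-c}{x+c}-\frac{x'-c}{x'+c}\Big)=\frac{c\,(x-x')}{(x+c)(x'+c)}.$$
Then $|L_{jk}|\le1+2/p$ on $\Omega_0^2$, and $|L_{jk}(t_k,t_j)|=e^{-V((y_j-y_k)/2)}$.

Choose a representative $i_k\in B_k$ for each block, and write $u_k=\psi_{i_k}$. With $r=\lceil\beta\rceil$, define
$$\Psi(\psi)=P(u)^\gamma\prod_{k=1}^Ku_k^r\ \prod_{i=1}^p\omega(\psi_i)^{p+2}\ \prod_{k=1}^K\ \prod_{i\in B_k\setminus\{i_k\}}\ \prod_{j\ne k}L_{jk}(\psi_i,u_j).$$
Let $\Phi(u)$ be the result of setting $\psi_i=u_k$ for all $i\in B_k$. It has the form (6), with $\sum_\ell|e_\ell|=O(p^2)$. Use (11) with $\vartheta=(r-\beta)/\gamma$, and note that $\omega(t_k)^{-p-2}=O(1)$. This gives
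$$\frac{|\Psi(\psi)|}{|\Phi(t)|}\lesssim e^{\mathcal E}\prod_k|u_k|^\beta\prod_i|\omega(\psi_i)|^{p+2},\qquad\psi\in\Omega_0^p.\tag{12}$$

*Step 4: Structures with $K$ blocks.* Take the constants $c_T$ of Lemma 3 for this $\Phi$ and $t$, and set
$$H_0(\psi)=\frac1{K!\prod_kg(u_k)}\sum_Tc_T\frac{\Psi(\psi)}{\ell_T(u)}.$$
Every difference $u_k-u_j$ divides the numerator of $P$, so each summand is holomorphic on $\Omega_0^p$. We claim that
$$\int H_0\,d\nu_{\eta'}=1[\eta'=\eta]\quad\text{whenever $\eta'$ has $K$ blocks.}\tag{13}$$

If $\eta'$ has the same blocks as $\eta$, in any order, this is Lemma 3. That covers $K=p$. Otherwise $\gamma=2$, so $H_0$ vanishes when two representatives are equal. The factors $L_{jk}$ also make it vanish when a nonrepresentative equals the representative of another block. Hence the integral is zero unless the representatives lie in distinct blocks of $\eta'$ and no index shares a block with a representative other than its own. As $\eta'$ has exactly $K$ blocks, these must be the blocks of $\eta$. This proves (13).

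Next we bound $H_0$. Root each tree at $0$ and assign to vertex $k$ the edge to its parent. The form on that edge satisfies $t_k/\ell(t)=O(p)$. So (7) gives $\sum_T|c_T|\lesssim1/|\Phi(t)|$.

For $\psi\in\Omega_1^p$, the modulus of the holomorphic function $\Psi/\ell_T$ is at most its average as each $u_k$ ranges over the surrounding disc of radius $\delta\rho(u_k)$. On these discs the right side of (12) changes by a factor $e^{O(p)}$. The average of $1/|x-x_0|$ over any disc of radius $s$ is at most $2/s$. Integrating from the leaves to the root therefore bounds the average of $1/|\ell_T|$ by $\prod_k2/[\delta\rho(u_k)]$. Since $1/g(x)=\Gamma(b)x^{1-b}e^x$, (9) and (12) now give
$$|H_0(\psi)|\lesssim e^{\mathcal E}\prod_i|\psi_i|^{-\tau}|\omega(\psi_i)|^{p+1},\qquad\psi\in\Omega_1^p.\tag{14}$$

*Step 5: Other numbers of blocks.* In case (i), put $H=H_0$. In the other cases $\tau=0$. Let $F$ be the distribution function of $g$, and define
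$$\chi(x)=\frac{F(x)}{g(x)}=x\int_0^1s^{b-1}e^{x(1-s)}ds,\qquad\mathcal D=\sum_{i=1}^p\chi(\psi_i)\frac\partial{\partial\psi_i}.$$
The function $\chi$ is entire, and (9) gives $|\chi|/\rho=O(1/|\omega|)$ on $\Omega_0$.

Suppose that $Y$ is holomorphic on $\Omega_j^p$, where $j<p$, and that $|Y|\le\prod_i|\omega(\psi_i)|^N$ with $2\le N\le p+1$. Cauchy's estimate on the discs of Step 1, together with (9), gives
$$|\mathcal DY|+p|Y|\le O(p/\delta)\prod_i|\omega(\psi_i)|^{N-1}\quad\text{on }\Omega_{j+1}^p.\tag{15}$$
Moreover, for any structure $\eta'$ with $K'$ blocks,
$$\int\mathcal DY\,d\nu_{\eta'}=-K'\int Y\,d\nu_{\eta'}.\tag{16}$$
To see this, transform the $K'$ latent values by $F$. Then $\nu_{\eta'}$ becomes uniform on $0<v_1<\dots<v_{K'}<1$, and by the chain rule $\mathcal D$ acts on the restriction of $Y$ as $\sum_kv_k\partial/\partial v_k$. Along a ray parameterized by $s=v_{K'}$,
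$$\int_0^1s^{K'}\partial_sY\,ds=-K'\int_0^1s^{K'-1}Y\,ds,$$
because $Y$ is bounded and tends to zero as $s\to1$. Integration over the rays gives (16).

Now put
$$H=\Big(\prod_{1\le k\le p,\ k\ne K}\frac{\mathcal D+k}{k-K}\Big)H_0.$$
By (13) and (16), $\int H\,d\nu_{\eta'}=1[\eta'=\eta]$ for all $\eta'\in\mathcal H$. Starting from (14), apply (15) $p-1$ times. In all three cases we arrive at
$$|H(\psi)|\lesssim e^{\mathcal E}\prod_i|\psi_i|^{-\tau}|1+\psi_i|^{-2},\qquad\psi\in\Omega_p^p.\tag{17}$$

*Step 6: Inversion.* Let $s_i$ be the first measurement in group $i$, and define
$$h(s)=\prod_i\frac{\Gamma(\alpha)s_i^{1-\alpha}}{2\pi\mathrm i}\ \int e^{s\cdot\zeta}H(\zeta)\prod_i\zeta_i^{-\alpha}\,d\zeta,$$
where the integral runs upward along vertical lines in the right half-plane. By (17) it converges absolutely and does not depend on the lines. Given real $\psi$, choose the lines to the left of the $\psi_i$. Fubini's theorem and Cauchy's formula then give $\mathbb E[h(s)\mid\psi]=H(\psi)$.

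To bound $h$, move the $i$th line to the contour
$$\zeta_i=1/s_i+\mathrm i\xi-\delta\min(|\xi|,1),\qquad\xi\in\mathbb R.$$
The deformation stays in $\Omega_p$. On the new contour $|\zeta_i|\ge1/(2s_i)$ and $|1+\zeta_i|^2\ge\frac14+\xi^2$. Thus the $i$th variable contributes at most a constant times
$$s_i^{1+\tau}\int_{\mathbb R}\frac{e^{-\delta s_i\min(|\xi|,1)}}{1+\xi^2}\,d\xi=O(s_i^\tau/\delta).$$
With (10), this shows that
$$|h(s)|\lesssim e^{Q(\gamma\beta)}\prod_is_i^\tau.$$

In cases (ii) and (iii) this is the required bound. In case (i), $Q(\beta)=Q(b/2)+O(\sqrt p)$. Under $f_0$ the $s_i$ are independent, and since $b-2\tau=b/p$,
$$\mathbb E\,s_i^{2\tau}=\frac{\Gamma(\alpha+2\tau)\Gamma(b/p)}{\Gamma(\alpha)\Gamma(b)}=O(p).$$
This gives the required second moment. In every case $h$ is integrable under each $f_{\eta'}$ with $\eta'\in\mathcal C$, and
$$\int hf_{\eta'}=\int H\,d\nu_{\eta'}=1[\eta'=\eta].$$
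Taking $h_\eta=\operatorname{Re}h$ completes the proof. ∎
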